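# Cops without Faithfulness: A Conditioning-Set Threshold for Bayesian Networks of Low Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Talvitie and Parviainen showed that a faithful Bayesian network of treewidth $k$ on $n$ variables can be learned with conditioning sets of size $k+1$. We determine the size that is needed without faithfulness, when an exact oracle answers the independence tests. For arbitrary discrete distributions, the threshold is exactly $2k-1$. This size suffices for finding a network of treewidth $k$ that represents the distribution, whereas with size $2k-2$ no algorithm can guarantee treewidth below $n/2$. For strictly positive distributions with $n^{O(k^2)}$ states per variable, size $2k-3$ cannot guarantee anything better than the trivial treewidth $n-1$. For strictly positive distributions and fixed, known $k\ge2$, we also give a randomized algorithm that uses size $2k-1$ and $O(n^{k+1}\log n)$ expected tests. Among algorithms with bounded conditioning sets, this number is optimal up to the logarithm.

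**Keywords:** Bayesian networks; Constraint-based methods; Treewidth; Faithfulness; Lower bounds.

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. When the network has low treewidth, the description is compact and supports efficient inference. Constraint-based algorithms look for the DAG by testing conditional independencies. Their main costs are the number of tests and the *order* of the tests, that is, the size of the conditioning sets.

Talvitie and Parviainen (2020) learn a network of treewidth $k$ by simulating a cops-and-a-robber game. They use $O(n^{k+3})$ tests of order at most $k+1$ and $O(n^{k+4})$ time. They assume faithfulness, which says that every independence of the distribution is visible in the DAG. A low-treewidth network that represents the distribution is equally useful for inference when this assumption fails. We therefore ask how far their result extends if low treewidth is the only promise.

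One might hope that dropping faithfulness costs only a moderate increase in the treewidth of the output. Our main result is that, unless the order is roughly doubled, the output cannot be guaranteed to have even sublinear treewidth. The variables are discrete, the tests are exact, and $k$ is known.

- Let $k\ge2$ and let $n\ge2k$ be a multiple of $k$. Tests of order $2k-3$ cannot guarantee treewidth below $n-1$, even for strictly positive distributions with $n^{O(k^2)}$ states per variable (Theorem 4).
- If zero probabilities are allowed and $2k$ divides $n$, order $2k-2$ cannot guarantee treewidth below $n/2$ (Theorem 5). Order $2k-1$ always yields treewidth $k$ (Theorem 9).
- For $k\ge2$, order $2k-3$ cannot guarantee treewidth below $2k-1$ even under positivity and adjacency faithfulness (Theorem 6).
- For positive distributions and fixed $k\ge2$, an expected $O(n^{k+1}\log n)$ tests of order $2k-1$ suffice (Theorem 13). At every fixed order, $\Omega(n^{k+1})$ tests are necessary (Theorem 7).

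The main construction has a simple description in terms of the game. There are $n/k$ disjoint positions for $k$ cops, and each appears to confine the robber to a single node. Only one really does. Its nodes hold shares of a secret that controls all the other variables, and they use it to make the other positions look genuine. A test detects the forgery only if it involves two complete positions.

### 1.1 Related Work

Korhonen et al. (2024) study faithful Markov networks. They characterize the order needed to recover the exact graph, prove an $n^{\Omega(k)}$ lower bound on the number of bounded-order tests, and find an optimal tree decomposition with $n^{k+2}$ tests of order $k$. Our postprocessing step is theirs. Franquesa Monés et al. (2026) bound the number of tests for faithful DAGs, and Kocaoglu (2023) characterizes what low-order d-separations reveal.

Parity distributions are the standard examples of unfaithfulness. Weaker assumptions have been proposed by Ramsey et al. (2006), Marx et al. (2021) and Lee et al. (2026). A single parity in a network of treewidth $k$ is already visible at order $k-1$, so it does not by itself give our bounds on the order.

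The closest earlier results concern PAC-learning under a strong connectivity assumption. Narasimhan and Bilmes (2004) evaluate $O(n^{k+5})$ mutual informations on sets of unbounded size. Chechetka and Guestrin (2007) use sets of about $2k$ variables and $O(n^{2k+3})$ time. The sufficiency of order $2k-1$ is essentially their local-to-global argument. We show that this order is necessary, and that the factor two in the exponent can be avoided for positive distributions. Unlike these two papers, we do not treat sample complexity.

Our constructions use secret sharing (Shamir, 1979; Ito et al., 1987) and small sample spaces with prescribed marginals (Koller and Megiddo, 1994). Our algorithm adapts the reweighting method of Clarkson (1995).

## 2. Preliminaries

This section fixes the learning problem and collects the standard facts that we need.

### 2.1 Bayesian Networks

Let $N$ be a set of $n$ variables, or nodes, with finite state spaces. A distribution $P$ is *positive* if every joint state has positive probability. A DAG $G$ *represents* $P$ if $P(N)=\prod_v P(v\mid \mathrm{pa}(v))$. The *moral graph* of $G$ is obtained by joining all nodes with a common child and dropping the directions.

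A *test* $(a,b\mid S)$ asks whether $a\perp b\mid S$. Its *order* is $|S|$ and its *scope* is $S\cup\{a,b\}$. We call the test independent or dependent according to its answer.

**Definition 1 (Faithfulness)** *Let $G$ represent $P$. Then $P$ is faithful to $G$ if every independent test is a d-separation in $G$. It is adjacency-faithful to $G$ if every test between adjacent nodes is dependent.*

The *dependence graph* $H_P$ joins $a$ and $b$ when $a\not\perp b\mid N\setminus\{a,b\}$. Fix a reference state $0$ for every node. For positive $P$ and $E\subseteq N$, put

$$\phi_E(x_E)=\sum_{F\subseteq E}(-1)^{|E\setminus F|}\log P(x_F,0_{N\setminus F}).\tag{1}$$

We use four facts. For the first two, see Lauritzen (1996, Chapter 3).

**(F1)** If $G$ represents $P$, then separation in the moral graph of $G$ implies conditional independence. In particular, the moral graph contains $H_P$.

**(F2)** If $P$ is positive, then separation in $H_P$ implies conditional independence. Moreover, $\log P=\sum_E\phi_E$, and $\phi_E\equiv0$ unless $E$ is a clique of $H_P$.

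**(F3)** Let $P\otimes Q$ give each node its two values from independent samples of $P$ and $Q$. A test is independent in $P\otimes Q$ if and only if it is independent in both factors, because conditional mutual informations add. A DAG that represents both factors represents the product.

**(F4)** Suppose that $a$ and $b$ have coordinates $\sigma_a$ and $\sigma_b$ that can take all values in a vector space over $\mathbb F_2$. Fix all other coordinates in the scope of $(a,b\mid S)$. If the marginal probability is then a non-constant function $g(\sigma_a+\sigma_b)$, the test is dependent. Indeed, independence would give $g(0)^2=g(d)^2$ for all $d$.

### 2.2 Treewidth

Throughout, $n>k$. A *$k$-tree* is built from a clique $v_1,\dots,v_k$ by repeatedly adding a node $v_i$ adjacent to an existing $k$-clique $S_i$. A graph has treewidth at most $k$ if and only if it is contained in a $k$-tree on the same nodes. Such a graph has at most $2^kn$ non-empty cliques, at most $n$ cliques of size $k+1$, no $K_{k+2}$ minor, and no subgraph of minimum degree above $k$ (see Bodlaender, 1998).

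In a $k$-tree, $S_i$ separates $v_i$ from the earlier nodes outside $S_i$. Thus any two non-adjacent nodes are separated by a set of size $k$. Directing the edges from earlier to later nodes gives the *DAG of the $k$-tree*, whose moral graph is the $k$-tree itself.

The treewidth of a DAG is that of its moral graph. The treewidth of a distribution is the smallest treewidth of a DAG that represents it. A learning algorithm is given $N$, the state spaces and $k$, and is promised that $P$ has treewidth at most $k$. It accesses $P$ only through exact answers to tests, and it must output a DAG that represents $P$.

## 3. Lower Bounds

Our first two constructions use disjoint sets $C_1,\dots,C_r$ of $k$ nodes, called *cores*. Let $G_i$ be a DAG that is complete on $C_i$ and in which every other node has parent set $C_i$. It has treewidth $k$. It represents a distribution exactly when the nodes outside $C_i$ are mutually independent given $C_i$.

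To *share* an element $z$ of a finite vector space over $\mathbb F_2$ among $C_i$, we draw $(\sigma_c)_{c\in C_i}$ uniformly from the tuples with sum $z$. Any proper subset of the shares is uniform and independent of $z$.

### 3.1 Positive Distributions

Let $k\ge2$ and $r\ge2$, and let the cores partition $N$. Call a set *small* if it has at most $2k-1$ nodes. A small set contains at most one core, and a test has a small scope exactly when its order is at most $2k-3$. A test $(a,b\mid S)$ is *exposed by* $C_j$ if its scope contains $C_j$ and at least one of $a,b$ lies in $C_j$. It is *exposed* if some core exposes it.

We first build a decoy distribution $Q$ in which every core appears to be a separator.

**Lemma 2** *There are positive distributions $Q_1,\dots,Q_r,Q$ on $\Omega^N$, where $|\Omega|\le(2n)^{2k+1}$, with the following properties.*

*(a) The DAG $G_j$ represents $Q_j$, and every test exposed by $C_j$, of any order, is dependent in $Q_j$.*

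*(b) The marginal of $Q_j$ on a small set that does not contain $C_j$ is uniform.*

*(c) A test with a small scope is dependent in $Q$ if and only if it is exposed.*

**Proof** Identify $N$ with a subset of a field $\mathbb F$ of characteristic two with $n\le|\mathbb F|<2n$. Let $\Gamma$ be the space of polynomials over $\mathbb F$ of degree at most $2k-1$. The state of node $v$ is a pair $(\sigma_v,t_v)\in\Omega=\Gamma\times\mathbb F$.

Let $\mu$ be a distribution on $\Gamma$ with independent coefficients. The coefficient of degree $2k-1$ has a positive, non-uniform distribution, and the others are uniform. Fix $0<\varepsilon<1$. To sample from $Q_j$, draw $f\sim\mu$ and share it among $C_j$. Independently for each $v\notin C_j$, set $t_v=f(v)$ with probability $\varepsilon$ and draw $t_v$ uniformly otherwise. Denote this channel by $\kappa(t_v\mid f(v))$. All remaining coordinates are uniform and independent. Then $Q_j$ is positive and is represented by $G_j$.

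The marginal of $Q_j$ on a set $U\supseteq C_j$ is proportional to

$$g_t(f)=\mu(f)\prod_{v\in U\setminus C_j}\kappa(t_v\mid f(v)),\qquad f=\sum_{c\in C_j}\sigma_c .$$

Consider a test between $a\in C_j$ and $b$ with scope $U$. If $b\notin C_j$, the conditional distribution of $t_b$ given $U\setminus\{b\}$ is $\kappa(\cdot\mid f(b))$, which varies with $\sigma_a$. If $b\in C_j$, note that $\sum_tg_t=\mu$ is non-constant. Hence some $g_t$ is non-constant, and (F4) applies. This proves (a).

The values of $f$ at any $2k-1$ points are uniform and independent, because its $2k-1$ lowest coefficients are. A proper subset of the shares is uniform and independent of all the $t_v$. This proves (b).

Let $Q_0$ be the uniform distribution on $\Omega^N$, and put

$$Q=Q_0+\sum_{j=1}^r(Q_j-Q_0).$$

Each $Q_j$ tends to $Q_0$ as $\varepsilon$ tends to zero and $\mu$ tends to the uniform distribution. We can therefore choose $\varepsilon$ and $\mu$ so that $Q$ is a positive distribution. By (b), the marginal of $Q$ on a small set $U$ equals that of $Q_j$ if $C_j\subseteq U$, and it is uniform if $U$ contains no core. In the first case, a test with scope $U$ is either exposed by $C_j$ or conditions on all of $C_j$. Now (c) follows from (a) and (F1). ■

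The decoy need not have low treewidth. The next lemma shows that a single core can imitate it, as seen from any small set that misses part of the core.

**Lemma 3** *Let $Q$ be a positive distribution on $\Omega^N$. There is a set $\Gamma'$ with $|\Gamma'|\le2(n|\Omega|)^{2k-1}$ such that, for every $i$, some positive distribution $R_i$ on $(\Gamma'\times\Omega)^N$ is represented by $G_i$ and agrees with $Q$ on every test whose scope is small and does not contain $C_i$.*

**Proof** Let $T_\eta$ be the linear operator on distributions that independently replaces the state of each node by a uniform state with probability $\eta$. It tends to the identity as $\eta\to0$. For small $\eta>0$ it is thus invertible, and $T_\eta^{-1}Q$ is a probability distribution. Since $T_\eta$ maps point masses to positive product distributions, $Q$ is a mixture of positive product distributions.

The marginals on all sets of $2k-1$ nodes form a vector with fewer than $(n|\Omega|)^{2k-1}$ entries. By Carathéodory's theorem, a mixture of at most $(n|\Omega|)^{2k-1}$ of the components has the same marginals as $Q$ on all small sets. Split components into identical copies until their number is a power of two. Index them by a vector space $\Gamma'$ over $\mathbb F_2$, with all mixture weights positive.

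To sample from $R_i$, draw a component $z\in\Gamma'$ according to its weight and share $z$ among $C_i$. Give every other node an independent uniform element of $\Gamma'$. Finally, draw the $\Omega$-coordinates of all nodes from component $z$.

This distribution is positive. The core determines $z$, so the other nodes are mutually independent given $C_i$. On a small set that does not contain $C_i$, the $\Gamma'$-coordinates are uniform and independent of the $\Omega$-coordinates, and the latter follow the marginal of $Q$. The claim follows from (F3). ■

Put $P_i=R_i\otimes Q_i$. This distribution is positive, is represented by $G_i$, and has $n^{O(k^2)}$ states per node. We claim that a test with a small scope $U$ is dependent in $P_i$ if and only if it is exposed.

- If $C_i\not\subseteq U$, the test is independent in $Q_i$ and has the same answer in $R_i$ as in $Q$. The claim follows from (F3) and Lemma 2(c).
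- If $C_i\subseteq U$, then $C_i$ is the only core in $U$. An exposed test is dependent in $Q_i$ and hence in $P_i$. Any other test conditions on $C_i$ and is independent by (F1).

The answers therefore do not depend on $i$. On the other hand, Lemma 2(a) and (F3) show that every node of $C_i$ is adjacent to all other nodes in $H_{P_i}$. If a DAG represents $\ell$ of the distributions $P_i$, then by (F1) its moral graph has a clique of size $\ell k$. A DAG of treewidth at most $w$ thus represents at most $(w+1)/k$ of the $n/k$ distributions. An algorithm restricted to small scopes has the same output distribution for all $i$, so averaging over $i$ gives our main lower bound.

**Theorem 4** *Let $k\ge2$ and let $n\ge2k$ be a multiple of $k$. There are $n/k$ positive distributions of treewidth at most $k$, with $n^{O(k^2)}$ states per node, that agree on all tests of order at most $2k-3$. Every DAG that represents all of them has treewidth $n-1$. For every $w$ and every randomized algorithm using only such tests, there is one of these distributions for which the algorithm returns a representing DAG of treewidth at most $w$ with probability at most $(w+1)/n$.*

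For a fixed target $w$, we may apply the construction to $O(w+k)$ nodes and make the remaining nodes independent. The success probability is then at most $1/2$, and the number of states depends only on $k$ and $w$.

### 3.2 Distributions with Zeros

Deterministic relations defeat one more order. Let $k\ge1$ and $n=2rk$. Take $r$ cores and call the other $n/2$ nodes *leaves*.

For every $Z\subseteq N$ that contains no core, draw an independent fair bit and give a copy to every node outside $Z$. Let $P_0$ be the resulting distribution. Each core knows all the bits, so every $G_i$ represents $P_0$. If $S$ contains no core, the bit indexed by $Z=S$ makes every test $(a,b\mid S)$ dependent, by (F3).

Define $R_i$ by giving every leaf an independent fair bit and sharing each of these bits independently among $C_i$. The other cores are constant. Put $P_i=P_0\otimes R_i$, adding unused states so that the state spaces do not depend on $i$. The core $C_i$ determines all other nodes, so $G_i$ represents $P_i$.

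Consider a test $(a,b\mid S)$ whose scope has at most $2k$ nodes.

- If $S$ contains no core, the test is dependent in $P_0$ and hence in $P_i$.
- If $S\supseteq C_i$, it is independent by (F1).
- If $S\supseteq C_j$ with $j\ne i$, it is independent in $P_0$. The scope has no room for both $C_i$ and a leaf, so its nodes are mutually independent in $R_i$. The test is therefore independent in $P_i$.

Again the answers do not depend on $i$. By (F3) and (F4), every node of $C_i$ is adjacent to every leaf in $H_{P_i}$. If a DAG represents $\ell$ of the distributions, its moral graph contains $K_{\ell k,n/2}$ and has treewidth at least $\ell k$. Averaging as before proves the following.

**Theorem 5** *Let $k\ge1$ and let $n$ be a multiple of $2k$. There are $n/(2k)$ distributions of treewidth at most $k$ that agree on all tests of order at most $2k-2$, such that every DAG representing all of them has treewidth at least $n/2$. For every $w$ and every randomized algorithm using only such tests, there is one of them for which the algorithm returns a representing DAG of treewidth at most $w$ with probability at most $2w/n$.*

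### 3.3 Adjacency Faithfulness

Under adjacency faithfulness, tests of order $k$ reveal which nodes are adjacent in the DAG. We show that finding a network of treewidth $k$ can still require roughly twice that order. Let $N=X\cup Y$ with $|X|=|Y|=k\ge2$, and let $G$ consist of all arcs from $X$ to $Y$. Its treewidth is $k$. Let $P$ be the product of the following positive distributions, each represented by $G$.

1. For each arc $x\to y$, node $x$ holds a fair bit and $y$ holds a copy flipped with probability $1/4$. These factors make $P$ adjacency-faithful to $G$.
2. For each $x_0\in X$, every $x\in X$ holds an independent vector $s_x\in\mathbb F_2^Y$. The vector $s_{x_0}$ is uniform, and the others are uniform among the vectors of even weight. Node $y$ holds a bit $t_y$, equal to $\sum_xs_x(y)$ flipped independently with probability $1/4$.

A factor of the second kind is proportional to

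$$\prod_{y\in Y}\Big(1+\tfrac12\chi_y\Big)=\sum_{J\subseteq Y}2^{-|J|}\prod_{y\in J}\chi_y,\qquad \chi_y=(-1)^{t_y+\sum_xs_x(y)}.$$

The term indexed by $J$ depends on exactly the nodes $X\cup J$ if $\emptyset\ne J\ne Y$, and on exactly $Y\cup\{x_0\}$ if $J=Y$. It averages to zero when one of these nodes is summed out. The marginal on $U$ is thus proportional to $\prod_{y\in U\cap Y}(1+\chi_y/2)$ if $X\subseteq U$. If $X\not\subseteq U$, it is proportional to $1+2^{-k}\prod_{y\in Y}\chi_y$ when $Y\cup\{x_0\}\subseteq U$, and it is uniform otherwise.

By (F3) and (F4), a test between $a$ and $b$ with scope $U\ne N$ is therefore dependent in $P$ in exactly these cases:

- one of $a,b$ lies in $X$ and the other in $Y$;
- $a,b\in X$ and $X\subsetneq U$;
- $a,b\in Y$ and $Y\subsetneq U$.

This list is symmetric in $X$ and $Y$. It also describes the distribution $P'$ obtained by exchanging their roles. We pad the nodes with independent fair bits so that $P$ and $P'$ have the same state spaces. Applying (F4) with $U=N$ shows that $X$ is a clique of $H_P$, and likewise $Y$ is a clique of $H_{P'}$. Hence $H_P\cup H_{P'}$ is complete.

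**Theorem 6** *For every $k\ge2$, there are two positive distributions on $2k$ nodes, each adjacency-faithful to a DAG of treewidth $k$, that agree on all tests of order at most $2k-3$. Every DAG that represents both has treewidth $2k-1$.*

### 3.4 Number of Tests

The usual hidden parity gives a bound on the number of tests. For $|X|=k+1$, let $P_X(x)=2^{-n}(1+\frac12\prod_{v\in X}x_v)$ on $\{-1,1\}^N$. This distribution is positive and has treewidth $k$. The set $X$ is a clique of its dependence graph, and every test whose scope does not contain $X$ is independent.

Fix the random bits of an algorithm with tests of order at most $s$, and answer its first $t$ tests with "independent". These answers are correct for all but $t\binom{s+2}{k+1}$ sets $X$. An output of treewidth at most $k$ represents $P_X$ for at most $n$ sets $X$. For uniformly random $X$, the probability of succeeding within $t$ tests is thus at most

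$$\frac{t\binom{s+2}{k+1}+n}{\binom n{k+1}}.$$

By Markov's inequality, an algorithm with success probability $2/3$ and at most $T$ expected tests succeeds within $3T$ tests with probability at least $1/3$. This gives the following bound.

**Theorem 7** *Fix $k\ge1$ and $s$. Suppose that an algorithm uses tests of order at most $s$ and, for every positive distribution of treewidth at most $k$, finds a representing DAG of treewidth at most $k$ with probability at least $2/3$. Then it makes $\Omega(n^{k+1})$ expected tests in the worst case.*

## 4. Algorithm

Section 4.1 shows that order $2k-1$ suffices for every distribution. Sections 4.2 and 4.3 reduce the number of tests for positive distributions.

### 4.1 Verifying a Separator

The following lemma is an exact form of the local-to-global principle of Chechetka and Guestrin (2007), stated for an arbitrary factorization.

**Lemma 8** *Let $P=\prod_{E\in\mathcal F}\psi_E(x_E)$ with non-negative factors, and let $A,S,B$ partition $N$. If $E\cap A\perp E\cap B\mid S$ for all $E\in\mathcal F$, then $A\perp B\mid S$.*

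**Proof** Fix a state of $S$ with positive probability. Let $p$ be the conditional distribution of $A\cup B$, and let $q=p_Ap_B$ be the product of its marginals on $A$ and $B$. By assumption, $p$ and $q$ have the same marginal on each $E\setminus S$. Thus every factor is positive $q$-almost surely, and $\mathbb E_q\log p=\mathbb E_p\log p$. They also have the same marginals on $A$ and on $B$, so $\mathbb E_q\log q=\mathbb E_p\log q$. Hence $\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=0$, and $p=q$. ■

Consider a $k$-tree with its construction order. For each $i>k$, let $A$ be the component containing $v_i$ after deleting $S_i$, and let $B=N\setminus(A\cup S_i)$. Perform all tests $(a,b\mid S_i\cup Z)$ with $a\in A$, $b\in B$ and $|Z|\le k-1$. Accept the $k$-tree if all these tests, for all $i$, are independent.

Let $G$ be a DAG of treewidth at most $k$ that represents $P$. By (F1), a $k$-tree containing its moral graph is accepted. Conversely, take any accepted $k$-tree. The DAG $G$ factorizes $P$ over sets $E$ of size at most $k+1$. The chain rule writes the mutual information $I(E\cap A;E\cap B\mid S_i)$ as a sum of terms $I(a;b\mid S_i\cup Z)$ with $Z\subseteq E\setminus\{a,b\}$, and all these terms vanish. By Lemma 8, $v_i$ is independent of the earlier nodes outside $S_i$ given $S_i$. So the DAG of the accepted $k$-tree represents $P$. Trying all $k$-trees, and recalling Theorem 5, we get the exact threshold.

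**Theorem 9** *For every $k\ge1$, tests of order at most $2k-1$ suffice to find a representing DAG of treewidth at most $k$ for every discrete distribution of treewidth at most $k$. No smaller order suffices, even if the output may have treewidth $o(n)$.*

### 4.2 Learning the Components

From now on, $k\ge2$ is fixed and $P$ is positive. By (F1), $H=H_P$ has treewidth at most $k$. For every position $S$ of $k$ cops, we compute the regions available to the robber, that is, the components of $H-S$.

An *interaction* is a set $E$ with $|E|\ge2$ and $\phi_E\not\equiv0$. Interactions are cliques of $H$, so there are at most $m=2^kn$ of them, each with at most $k+1$ nodes.

For $|S|=k$ and $|X|\le k+1$, let PROBE$(S,X)$ be the graph on $X\setminus S$ that joins $a$ and $b$ when $a\not\perp b\mid(S\cup X)\setminus\{a,b\}$. A probe takes at most $\binom{k+1}2$ tests, each of order at most $2k-1$. With $S$ understood, we say that $X$ *opens* a set $A$ if this graph has an edge with exactly one end in $A$.

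**Lemma 10** *Let $|S|=k$.*

*(a) Every edge of PROBE$(S,X)$ lies within a component of $H-S$.*

*(b) If $A\subseteq N\setminus S$ is not a union of components of $H-S$, then some interaction opens $A$.*

*(c) If $E$ is an interaction with $k+1$ nodes, then PROBE$(S,E)$ is complete.*

**Proof** Part (a) is immediate from (F2).

For (b), put $B=N\setminus(A\cup S)$ and suppose that no interaction opens $A$. The graph PROBE$(S,E)$ is the dependence graph of the marginal on $S\cup E$, with $S$ deleted. That marginal is positive, so (F2) gives $E\cap A\perp E\cap B\mid S$ for every interaction $E$. The same holds trivially when $|E|\le1$. Lemma 8 gives $A\perp B\mid S$. By weak union, $H$ has no edge between $A$ and $B$, a contradiction.

For (c), let $D$ range over the components of $H-E$, and let $\partial D\subseteq E$ be the neighborhood of $D$. We have $\partial D\ne E$, since otherwise contracting $D$ would give a $K_{k+2}$ minor. Every clique meets at most one $D$, so we can sum out $N\setminus(S\cup E)$ one component at a time. For some functions $h_D$, this gives

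$$\log P(x_{S\cup E})=\sum_{F\subseteq E}\phi_F(x_F)+\sum_Dh_D\big(x_{(S\cap D)\cup\partial D}\big).$$

Apply the alternating sum (1) to this marginal. Every term except $\phi_E$ omits a variable of $E$ and is cancelled. The term $\phi_E$ is preserved, because it vanishes whenever one of its arguments is $0$. Thus $E$ is also an interaction of the marginal. By (F2), it is a clique of the marginal's dependence graph. ■

Probing every pair $(S,X)$ would take $\Theta(n^{2k+1})$ tests. We save tests in three ways. By Lemma 10(c), one incomplete probe rules out a set of size $k+1$ permanently. Any set that meets two components of some $H-S$ can also be discarded. Finally, weights record which smaller sets have been useful.

Let $\mathcal X$ be the family of sets with between $2$ and $k$ nodes. Algorithm 1 keeps a family $\mathcal L$ of *live* sets and weights $\lambda$ on all of $\mathcal X$, with total $\Lambda$. In the *round* for $S$, it keeps a partition $\rho$ of $N\setminus S$. We use the following terms.

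- A set *crosses* $\rho$ if it meets at least two blocks.
- MERGE$(X)$ unites the blocks joined by edges of PROBE$(S,X)$.
- A block is *unfinished* if it is a proper subset of a component of $H-S$.
- An unfinished block is *light* if the sets of $\mathcal X$ that open it have total weight at most $\Lambda/(2m)$.

Put $\tau=\lceil4(k+1)m\ln n\rceil$.

**Algorithm 1**

```
𝓛 ← all sets with between 2 and k+1 nodes
λ(X) ← 1 for all X ∈ 𝒳
for each S ⊆ N with |S| = k
    ρ ← partition of N \ S into singletons
    ▷ Step 1: use or discard the largest sets
    while some X ∈ 𝓛 with |X| = k+1 crosses ρ
        if PROBE(S, X) is complete then MERGE(X) else remove X from 𝓛
    ▷ Step 2: sample smaller sets
    repeat τ times
        draw X ∈ 𝒳 with probability λ(X)/Λ and call MERGE(X)
    ▷ Step 3: verify
    for each X ∈ 𝓛 that crosses ρ at the start of this step
        MERGE(X)
    ▷ Step 4: reweight after a mistake
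    if Step 3 changed ρ
        compute PROBE(S, X) for all X ∈ 𝒳
        if some block present at any time in Step 2 is light
            pick one such block and double λ(X) for all X ∈ 𝒳 that open it
    ▷ Step 5: discard
    remove from 𝓛 all sets that cross ρ
```

**Lemma 11** *Every interaction stays live. After Step 3, the blocks of $\rho$ are the components of $H-S$.*

**Proof** We use induction over the rounds. Step 1 removes no interaction, by Lemma 10(c). Every block lies within a component, by Lemma 10(a). Suppose that a block is unfinished after Step 3. By Lemma 10(b), some interaction opens it. This interaction is live and also crossed the finer partition at the start of Step 3. It was therefore merged, a contradiction. Finally, no clique of $H$ meets two components of $H-S$, so Step 5 removes no interaction. ■

In particular, Step 4 knows the components and can recognize light blocks. Call a round a *mistake* if Step 3 changes $\rho$.

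**Lemma 12** *The expected number of mistakes is at most $6m\ln|\mathcal X|+1$.*

**Proof** We first count the doublings. The chosen light block is opened by an interaction. This interaction is live and crosses the partition obtained in Step 1, so it has at most $k$ nodes. Its weight is therefore doubled. Meanwhile, $\Lambda$ grows by a factor of at most $1+1/(2m)$. After $d$ doublings, some interaction has been doubled at least $d/m$ times, and so

$$2^{d/m}\le\Lambda\le|\mathcal X|\,e^{d/(2m)}.$$

Since $\ln2-1/2>1/6$, we get $d\le6m\ln|\mathcal X|$.

Next, fix a round and condition on everything before its Step 2. Let $u_i$ be the number of unfinished blocks after $i$ draws. If none of them is light, the next draw opens at least $u_i/(2m)$ of them in expectation. When $j$ blocks are opened, they merge in groups of size at least two, so the number of unfinished blocks drops by at least $j/2$.

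Let $Y_i=u_i$ if no light block has been present up to and including time $i$, and let $Y_i=0$ otherwise. Then $\mathbb EY_{i+1}\le(1-1/(4m))\,\mathbb EY_i$, and hence

$$\mathbb EY_\tau\le ne^{-\tau/(4m)}\le n^{-k}.$$

A mistake without a doubling requires $Y_\tau\ge1$. There are at most $n^k$ rounds, so the expected number of such mistakes is at most one. ■

We can now count the probes.

- Each probe in Step 1 merges blocks or removes a live set. There are at most $n\binom nk+\binom n{k+1}$ of these.
- Step 2 makes $\tau\binom nk$ probes.
- After Step 1, only live sets in $\mathcal X$ can cross $\rho$. In a round without a mistake, every set probed in Step 3 is removed in Step 5. This accounts for at most $|\mathcal X|$ probes in total.
- In a mistake, Steps 3 and 4 make at most $2|\mathcal X|$ probes.

As $|\mathcal X|=O(n^k)$ and $m=O(n)$, Lemma 12 bounds the expected total by $O(n^{k+1}\log n)$.

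For the running time, store for each pair of nodes the live sets containing it, in linked lists by size. Each of Steps 1, 3 and 5 then takes one scan over the pairs, plus constant time per probe or removal. The merges take $O(n^2)$ time per round. The weights are integers bounded by $|\mathcal X|^4$, and a draw takes $O(\log n)$ time using prefix sums that are rebuilt after each doubling. At most $2n$ distinct blocks occur in Step 2, so Step 4 takes $O(n|\mathcal X|)$ time per mistake. Counting a test as one step, the expected time is $O(n^{k+2}\log n)$.

### 4.3 Postprocessing

We finish as Korhonen et al. (2024) do. Let $\widehat H$ be the graph of the pairs that are live at the end. Pairs are removed only in Step 5. By Lemma 11, the edges of $\widehat H$ are therefore exactly the pairs that no set of size $k$ separates in $H$. Thus $H\subseteq\widehat H$. Every $k$-tree containing $H$ also contains $\widehat H$, because its non-adjacent pairs are separated by sets of size $k$. So $\widehat H$ has treewidth at most $k$.

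The algorithm of Arnborg et al. (1987) finds a $k$-tree containing $\widehat H$ in $O(n^{k+2})$ time. By (F2), each $v_i$ in this $k$-tree is independent of the earlier nodes outside $S_i$ given $S_i$. Its DAG therefore represents $P$, which completes the proof of our last result.

**Theorem 13** *Fix $k\ge2$. There is a randomized algorithm that, for every positive distribution of treewidth at most $k$, always returns a representing DAG of treewidth at most $k$. It uses tests of order at most $2k-1$. In expectation, it makes $O(n^{k+1}\log n)$ tests and takes $O(n^{k+2}\log n)$ time.*

## 5. Discussion

The two guarantees of the cops-and-a-robber algorithm depend on faithfulness to different degrees. For positive distributions, the number of tests remains $n^{k+O(1)}$ without it. The order must roughly double, and accepting a larger sublinear treewidth does not help. Order $k+1$ is insufficient for every $k\ge3$, and for $k\ge4$ it is insufficient even under positivity and adjacency faithfulness.

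The obstacle is specific to yes/no tests. A DAG represents $P$ exactly when the conditional entropies of the nodes given their parents sum to the entropy of $P$, which is the smallest possible value. An exhaustive score-based method with exact marginals thus needs only $k+1$ variables at a time, while a constraint-based method needs $2k+1$.

Three questions remain open. For positive distributions and $k\ge2$, we have only shown that the threshold is $2k-2$ or $2k-1$. Our constructions need more states as the target treewidth grows, so the threshold for binary variables may be lower. Finally, a logarithmic factor separates Theorems 7 and 13.
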